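# Testing independence and goodness-of-fit jointly for functional linear models without a root-n slope estimator

Claude

*Autonomous unpublished manuscript*

**Abstract** The generalized distance covariance between a functional predictor and the regression residuals checks linearity and independence of the error at the same time. Its null distribution is known when the slope estimator is asymptotically linear at the root-n rate, which essentially confines the theory to finite dimensions. We remove this requirement. With an explicit slope estimator, the same statistic has a weighted chi-square limit for every slope and every covariance operator. For Gaussian semimetrics, only second moments of the predictor and the error are needed. For the ordinary distance covariance, the limit exists for all slopes and all predictors with three moments if and only if the error has a density with a square integrable weak derivative. We also prove that the unsmoothed residual bootstrap is valid, and we obtain the power against fixed and root-n local alternatives.

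**Keywords** Functional linear model · Generalized distance covariance · Goodness-of-fit · Independence test · Residual bootstrap

## 1 Introduction

Curves and images are often related to a scalar outcome through the regression model

$$Y=m(X)+\varepsilon, \tag{1}$$

where $X$ takes values in a separable Hilbert space $\mathcal H$, such as $L^2([0,1])$, and $\varepsilon$ has mean zero. Much of the inference for (1) rests on the hypothesis

$$H_0:\quad X\perp\varepsilon\quad\text{and}\quad m=\langle\cdot,\beta\rangle\ \text{ for some }\beta\in\mathcal H. \tag{2}$$

We do not require $X$ to be centered, so an intercept is covered by replacing $X$ with $(1,X)$.

Each half of (2) has its own literature. Patilea et al. (2012), García-Portugués et al. (2014) and Cuesta-Albertos et al. (2019) test the linearity of the conditional mean. For independence, Wornbard et al. (2026) construct a debiased, cross-fitted kernel statistic. They assume a bounded smooth residual kernel and a regression error of order $o_p(n^{-1/4})$. Their null hypothesis leaves $m$ unrestricted, so their test does not check linearity. Neumeyer and Selk (2025) study the marginal law of the residuals in the functional linear model, under Donsker or rate conditions on the slope estimator.

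For Euclidean predictors, Sen and Sen (2014) tested (2) jointly with smooth kernels, and Xu and He (2021) treated the nonsmooth distance covariance. Lai, Zhang and Wang (2020) carried the approach to functional data, using the generalized distance covariance $T_n$ between predictors and residuals. Their Theorem 1 gives the null limit of $nT_n$ under two main conditions. Condition C1 requires $\sqrt n(\hat\beta-\beta)$ to be asymptotically linear in $\mathcal H$. Condition C2(a) requires the residual semimetric to have Lipschitz second derivatives. As they point out, C1 is essentially a finite-dimensional assumption (see Cardot et al. 2007). Without it they show only that $T_n\to0$ in probability, and they do not prove the validity of their bootstrap. To our knowledge, no null limit for $T_n$ is available in the general infinite-dimensional model.

In this paper we keep their statistic and their bootstrap, and change only the slope estimator. The resulting test has the following properties: (i) $nT_n$ has a null limit with no assumption on eigenvalue decay, eigenvalue gaps or smoothness of the slope; (ii) nonsmooth semimetrics such as $|y-y'|$ are allowed, under a condition on the error which for the ordinary distance covariance is also necessary; (iii) the bootstrap test has asymptotically exact level; (iv) it detects fixed alternatives and local alternatives of order $n^{-1/2}$.

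Section 2 presents the procedure and the results. Section 3 discusses their scope. The proofs are in the Appendix.

## 2 Test procedure and asymptotic properties

We first write the statistic as a squared norm. We then define the estimator and give the null limit, and finally treat the bootstrap, the power and the choice of semimetrics.

### 2.1 Generalized distance covariance

Let $k$ be a continuous semimetric of negative type on $\mathcal H$. Equivalently (Sejdinovic et al. 2013),
$$k(x,x')=\tfrac12\|\Phi(x)-\Phi(x')\|^2$$
for a continuous injective map $\Phi$ into a separable Hilbert space $\mathcal K$. We take $\Phi(0)=0$. The semimetric has *strong* negative type if $P\mapsto\int\Phi\,dP$ is injective on the probability measures with $\int k(x,0)\,dP(x)<\infty$ (Lyons 2013).

On the real line we use

$$l(y,y')=\int\{1-\cos t(y-y')\}\,\mu(dt), \tag{3}$$

where $\mu$ is a symmetric measure on $\mathbb R\setminus\{0\}$ with full support and $\int\min(1,t^2)\,\mu(dt)<\infty$. This covers the Gaussian and Laplace semimetrics suggested by Lai et al. (2020). It also covers $|y-y'|$, for which $\mu(dt)=dt/(\pi t^2)$.

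Let $\mathbb L$ be the space of $\mu$-square integrable functions with values in the complexification of $\mathcal K$, regarded as a real Hilbert space. Its norm is written $\|f(t)\|_\mu$, with $t$ always the variable of integration. Put $\Phi_0=\Phi-\mathrm E\Phi(X)$. The generalized distance covariance of $X$ and a real variable $U$ is
$$\theta(X,U)=\big\|\mathrm E\{\Phi_0(X)e^{\mathrm itU}\}\big\|_\mu^2 .$$

### 2.2 Test statistic and asymptotic properties

Let $(X_i,Y_i)$, $1\le i\le n$, be an i.i.d. sample. Given residuals $\hat\varepsilon_i=Y_i-\langle X_i,\hat\beta\rangle$, put $k_{ij}=k(X_i,X_j)$ and $l_{ij}=l(\hat\varepsilon_i,\hat\varepsilon_j)$. The statistic of Lai et al. (2020) is
$$T_n=\frac1{n^2}\sum_{i,j}k_{ij}l_{ij}+\frac1{n^4}\sum_{i,j,q,r}k_{ij}l_{qr}-\frac2{n^3}\sum_{i,j,q}k_{ij}l_{iq}.$$
Write $\tilde\Phi_i=\Phi(X_i)-n^{-1}\sum_j\Phi(X_j)$. The matrix $\mathbf K=(\langle\tilde\Phi_i,\tilde\Phi_j\rangle)$ is the double centering of $(-k_{ij})$. Hence (3) gives

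$$nT_n=\|S_n\|_\mu^2,\qquad S_n(t)=n^{-1/2}\sum_i\tilde\Phi_ie^{\mathrm it\hat\varepsilon_i}. \tag{4}$$

To define the estimator, introduce the weights
$$w(x)=\{1+k(x,0)\}^{1/2},\qquad v(x)=(1+\|x\|^2)^{-1},$$
and write $w_i=w(X_i)$, $v_i=v(X_i)$. For $b\in\mathcal H$ let
$$N_n^2(b)=\|b\|^2+n^{-1/2}\sum_iw_i\langle X_i,b\rangle^2,\qquad A_nb=n^{-1}\sum_i\tilde\Phi_i\langle X_i,b\rangle .$$

The estimation error enters $S_n$ through a linear term $\sqrt nA_n(\hat\beta-\beta)$ and a remainder governed by $N_n(\hat\beta-\beta)$. These two terms call for different amounts of regularization. We therefore compute a heavily and a lightly penalized ridge estimator,
$$\hat\beta_1=\arg\min_b\Big\{n^{-1/2}\sum_iw_i(Y_i-\langle X_i,b\rangle)^2+\|b\|^2\Big\},$$
$$\hat\beta_2=\arg\min_b\Big\{\sum_iv_i(Y_i-\langle X_i,b\rangle)^2+\|b\|^2\Big\}.$$
We then correct $\hat\beta_1$ so that it nearly agrees with $\hat\beta_2$ under $A_n$. Let $\hat u$ minimize
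$$Q_n(u)=n\|A_n(\hat\beta_1+u-\hat\beta_2)\|^2+N_n^2(u),$$
and set

$$\hat\beta=\hat\beta_1+\frac{\hat u}{\max\{1,N_n(\hat u)\}}. \tag{5}$$

From now on $T_n$ is computed with (5). Under $H_0$ the denominator equals one with probability tending to one. Its purpose is to control $\hat\beta$ under alternatives.

The computation needs three linear systems. Let $\mathbf G=(\langle X_i,X_j\rangle)$, $\mathbf W=\mathrm{diag}(w_i)$ and $\mathbf V=\mathrm{diag}(v_i)$. The coefficients of $\hat\beta_1$, $\hat\beta_2$ and $\hat u$ on $X_1,\dots,X_n$ are
$$\mathbf a_1=(\mathbf G+\sqrt n\,\mathbf W^{-1})^{-1}\mathbf Y,\qquad \mathbf a_2=(\mathbf G+\mathbf V^{-1})^{-1}\mathbf Y,$$
$$\mathbf a_3=\{n\mathbf I+(\sqrt n\,\mathbf W+\mathbf K)\mathbf G\}^{-1}\mathbf K\mathbf G(\mathbf a_2-\mathbf a_1).$$

Let $\varphi$ be the characteristic function of $\varepsilon$. We use the following conditions.

**A1:** $\mathrm E\{w^2(X)(1+\|X\|^2)\}<\infty$.

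**A2:** $\mathrm E\varepsilon=0$ and $\sigma^2=\mathrm E\varepsilon^2<\infty$.

**A3:** $\displaystyle\sup_{1/4\le a\le4}\int\{t^4|\varphi(at)|^2+t^2|\varphi'(at)|^2\}\,\mu(dt)<\infty$.

Let $\mathcal L$ be the closure of $\{\langle\cdot,b\rangle:b\in\mathcal H\}$ in $L^2(v\,dP_X)$. Let $\Pi$ be the orthogonal projection onto $\mathcal L$, applied coordinatewise to $\mathcal K$-valued functions. Under A1 we may define
$$q=v\,\Pi(\Phi_0/v),\qquad \Psi(x,y)(t)=\Phi_0(x)\{e^{\mathrm ity}-\varphi(t)\}-\mathrm it\varphi(t)\,q(x)\,y .$$

**Theorem 1** *Assume $H_0$ and A1–A3. Then, in $\mathbb L$,*
$$S_n=n^{-1/2}\sum_{i=1}^n\Psi(X_i,\varepsilon_i)+o_p(1).$$
*Consequently*
$$nT_n\xrightarrow{d}\|\mathcal G\|_\mu^2=\sum_{j\ge1}\gamma_j\mathcal Z_j^2 .$$
*Here $\mathcal G$ is the centered Gaussian element with the covariance operator of $\Psi(X,\varepsilon)$, the $\gamma_j$ are the summable eigenvalues of this operator, and the $\mathcal Z_j$ are i.i.d. $N(0,1)$.*

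**Remark 1** Theorem 1 has no counterpart of condition C1 of Lai et al. (2020), and A1 follows from their C2(b),(d). If $k$ and $l$ are Gaussian semimetrics, then $w$ is bounded and A3 follows from A2. The theorem then holds **for every null model with $\mathrm E\|X\|^2<\infty$ and $\mathrm E\varepsilon^2<\infty$**.

**Remark 2** Asking one estimator to be accurate in a strong norm and root-n accurate for many functionals is the plug-in property of Bickel and Ritov (2003). Correcting a preliminary fit for this purpose is the idea of targeted estimation (van der Laan and Rubin 2006); Cho et al. (2023) give a kernel version. Hirshberg et al. (2019) showed, for a scalar functional and under smoothness conditions, that a ridge penalty as light as that of $\hat\beta_2$ leaves negligible bias. Construction (5) draws on these ideas. The new points are that it controls both terms under A1 alone (Lemma 1), and that this control suffices for nonsmooth $l$ (Lemma 2).

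### 2.3 Bootstrap procedure and the choice of semimetrics

We use the resampling scheme of Sen and Sen (2014) and Lai et al. (2020).

**Algorithm**

1. Let $F_n$ be the empirical law of the centered residuals.
2. Draw $X_1^*,\dots,X_n^*$ with replacement from the observed curves. Independently draw $\varepsilon_1^*,\dots,\varepsilon_n^*$ from $F_n$.
3. Put $Y_i^*=\langle X_i^*,\hat\beta\rangle+\varepsilon_i^*$. Recompute (5) and the statistic from $(X_i^*,Y_i^*)$, obtaining $T_n^*$.
4. Reject $H_0$ if $T_n$ exceeds the $(1-\alpha)$-quantile of $T_n^*$ given the data, where $0<\alpha<1$.

**Theorem 2** *Assume $H_0$ and A1–A3, with $X$ and $\varepsilon$ nonconstant. Then $\sum_j\gamma_j>0$ and*
$$\sup_x\big|P(nT_n^*\le x\mid\text{data})-P(\|\mathcal G\|_\mu^2\le x)\big|\xrightarrow{p}0 .$$
*The rejection probability tends to $\alpha$.*

For the power we add one condition.

**A4:** $k$ has strong negative type and $\mathrm E\{w^4(X)(1+\|X\|^4)\}<\infty$.

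**Theorem 3** *Assume A4.*

*(a) Let $(X,Y)$ have any law with $\mathrm E\{w(X)Y^2\}<\infty$. Let $m_0(X)$ be the projection of $Y$ onto the closure of $\{\langle X,b\rangle:b\in\mathcal H\}$ in $L^2(w(X)\,dP)$. Then $T_n\to\theta(X,Y-m_0(X))$ in probability. If $Y-m_0(X)$ is not independent of $X$, the power tends to one.*

*(b) Let $P$ be a null law of $(X,\varepsilon)$ as in Theorem 2. Let $Y_i=\langle X_i,\beta\rangle+\varepsilon_i$, where the pairs $(X_i,\varepsilon_i)$ are i.i.d. from $P_n$ and*
$$\int\{\sqrt n(dP_n^{1/2}-dP^{1/2})-\tfrac12s\,dP^{1/2}\}^2\to0 .$$
*Then $nT_n\xrightarrow{d}\|\mathcal G+\mathrm E_P(s\Psi)\|_\mu^2$. The limiting power exceeds $\alpha$ unless*

$$s(x,y)=s_1(x)+s_2(y)-g(x)f'(y)/f(y)\quad\text{for some }s_1,\ s_2\text{ and }g\in\mathcal L. \tag{6}$$

*Here $f$ is the density of $\varepsilon$. The last term is absent if $\varepsilon$ has no density with finite Fisher information.*

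**Remark 3** The scores (6) describe changes of the two marginal laws and of the linear predictor. For (a), suppose as in Lai et al. (2020) that $X,Y$ are centered and $\mathrm E(Y-\langle X,b\rangle)^2$ has a minimizer. If $Y-m_0(X)\perp X$, then $m_0(X)=\mathrm E(Y\mid X)$ is the best linear predictor, so $H_0$ holds. Under its moment conditions, (a) therefore covers all their alternatives without their spectral assumptions.

We turn to the choice of semimetrics. Smooth semimetrics impose no smoothness on the error. For rough ones, smoothness of the error is really needed.

**Theorem 4** *Let $\dim\mathcal H=\infty$ and $k(x,x')=\|x-x'\|$. Assume $H_0$ and A2.*

*(a) If $\int t^4|\varphi(t)|^2\mu(dt)=\infty$, there are a bounded centered $X$ and a slope $\beta$ for which $nT_n$ is not bounded in probability.*

*(b) For $l(y,y')=|y-y'|$, the following are equivalent:*

- *$\varepsilon$ has an absolutely continuous density $f$ with $f'\in L^2(\mathbb R)$;*
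- *A3 holds;*
- *$nT_n$ converges in distribution for every $\beta$ and every $X$ with $\mathrm E\|X\|^3<\infty$.*

**Remark 4** The condition in (b) holds for normal, logistic and Laplace errors, and fails for uniform errors. Adding independent normal noise to the responses preserves $H_0$ and enforces A3 for every $l$ of the form (3).

## 3 Discussion

The joint test does not need a root-n estimator of the slope. It needs root-n accuracy only through the operator $A_n$, together with consistency in the norm $N_n$. Both can be achieved under a moment condition.

The results concern the estimator (5). They make no claim about the principal component estimator, and the necessity in Theorem 4 refers to this procedure. The limits are pointwise in the null model, the semimetrics are fixed, and the curves are fully observed. We have not studied finite-sample performance, for which the scaling of the penalties will matter.

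## Appendix: technical proofs

We write $(z\otimes x)b=z\langle x,b\rangle$ and
$$\omega(x)=\int\min(1,t^2x)\,\mu(dt).$$
The function $\omega$ is increasing and concave, with $\omega(0+)=0$. All estimators lie in the span of the curves. We may therefore replace $\mathcal H$ by the closed span of the support of $X$, and $\beta$ by its projection on that span.

The following **general setting** covers both the sample and the bootstrap.

- The design $X_1,\dots,X_n$ is either the observed sample of curves or a resample drawn from it with replacement.
- $Y_i=\langle X_i,\beta_n\rangle+U_i$, where $\|\beta_n-\beta\|=o_p(1)$.
- The design and $\beta_n$ are measurable with respect to a $\sigma$-field $\mathcal F_n$. Given $\mathcal F_n$, the $U_i$ are i.i.d. with mean zero and variance $\sigma_n^2=O_p(1)$.

Let $\mathrm E_n=\mathrm E(\cdot\mid\mathcal F_n)$, and let $\mathbb P_n$ denote the average over the design. For either design and any Hilbert-valued $f$,

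$$n\,\mathrm E\|\mathbb P_nf-\mathrm Ef(X)\|^2\le2\,\mathrm E\|f(X)\|^2. \tag{7}$$

By truncation, $\mathbb P_nf\to\mathrm Ef(X)$ in probability whenever $\mathrm E\|f(X)\|<\infty$.

Put $\tilde\beta=\hat\beta_1+\hat u$. Given the design, $\tilde\beta$ is linear in the responses.

**Lemma 1** *Assume A1 in the general setting, and let $Z_n=n^{-1/2}\sum_iq(X_i)U_i$. Then*
$$\mathrm E_n\big\{N_n^2(\hat u)+N_n^2(\tilde\beta-\beta_n)+\|\sqrt nA_n(\tilde\beta-\beta_n)-Z_n\|^2\big\}=o_p(1).$$

**Proof** Define
$$M_n=I+n^{-1/2}\sum_iw_iX_i\otimes X_i,\qquad L_n=I+\sum_iv_iX_i\otimes X_i,$$
so that $N_n(b)=\|M_n^{1/2}b\|$.

*Step 1: The inverse operators vanish strongly.* Each of $M_n,L_n$ has the form $O_n=I+c_n\Gamma_n$ with $c_n\to\infty$. Here $\Gamma_n\ge0$ converges in probability to an injective self-adjoint operator $\Gamma$. For fixed $y$,
$$\|O_n^{-1/2}\Gamma y\|\le\|(\Gamma-\Gamma_n)y\|+(\langle\Gamma_ny,y\rangle/c_n)^{1/2}=o_p(1).$$
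The range of $\Gamma$ is dense and $\|O_n^{-1/2}\|\le1$. Hence, for every orthogonal projection $P$ of finite rank,

$$\|M_n^{-1/2}P\|+\|L_n^{-1/2}P\|=o_p(1). \tag{8}$$

*Step 2: The first ridge estimator.* We have $\hat\beta_1-\beta_n=M_n^{-1}(n^{-1/2}\sum_iw_iX_iU_i-\beta_n)$. Therefore

$$\mathrm E_nN_n^2(\hat\beta_1-\beta_n)=\|M_n^{-1/2}\beta_n\|^2+\sigma_n^2\,\mathbb P_n\{w^2\|M_n^{-1/2}X\|^2\}. \tag{9}$$

The first term is $o_p(1)$ by (8). The average in the second term is at most $2\mathrm E\{w^2\|(I-P)X\|^2\}+o_p(1)$. Letting $P\uparrow I$ shows that (9) is $o_p(1)$.

*Step 3: The second ridge estimator.* Since $\Pi$ is an orthogonal projection,
$$\mathrm E\{(\Phi_0-q)\otimes X\}=0,\qquad \mathrm E(\|q\|^2/v)\le\mathrm E(\|\Phi_0\|^2/v)<\infty .$$
We have $nA_n=\sum_iq(X_i)\otimes X_i+\sqrt n\,\zeta_n$, where
$$\zeta_n=\sqrt n\,\big[\mathbb P_n\{(\Phi_0-q)\otimes X\}-\mathbb P_n\Phi_0\otimes\mathbb P_nX\big].$$
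By (7), the Hilbert–Schmidt norm $\|\zeta_n\|_{HS}$ is $O_p(1)$, and $\sup_n\mathrm E\|\zeta_n(I-P)\|_{HS}\to0$ as $P\uparrow I$. With (8), this gives $\|\zeta_nL_n^{-1/2}\|_{HS}=o_p(1)$.

Put $B_n=nA_nL_n^{-1}$. Fix an operator $B:\mathcal H\to\mathcal K$ of finite rank, and let $y_i=q(X_i)/v_i-BX_i$. Then
$$(B_n-B)L_n^{1/2}=\Big(\sum_iv_iy_i\otimes X_i+\sqrt n\,\zeta_n-B\Big)L_n^{-1/2}.$$
The map $b\mapsto(v_i^{1/2}\langle X_i,L_n^{-1/2}b\rangle)_{i\le n}$ is a contraction into $\mathbb R^n$. So the first term on the right has squared Hilbert–Schmidt norm at most $\sum_iv_i\|y_i\|^2$. Taking squared norms and dividing by $n$,
$$n^{-1}\|B_n-B\|_{HS}^2+\mathbb P_n\{v\|(B_n-B)X\|^2\}\le\mathrm E\{v\|q/v-BX\|^2\}+o_p(1).$$
By the definition of $q$, the expectation on the right can be made arbitrarily small. Thus

$$n^{-1}\|B_n\|_{HS}^2+\mathbb P_n\{v\|B_nX-q/v\|^2\}=o_p(1). \tag{10}$$

Now $\sqrt nA_n(\hat\beta_2-\beta_n)=n^{-1/2}B_n(\sum_iv_iX_iU_i-\beta_n)$. Since $v\le1$, (10) yields

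$$\mathrm E_n\|\sqrt nA_n(\hat\beta_2-\beta_n)-Z_n\|^2=o_p(1). \tag{11}$$

*Step 4: The correction.* The operators $A_n$ converge in probability to $A=\mathrm E(\Phi_0\otimes X)$. If $z$ is orthogonal to the range of $A$, then $\langle z,\Phi_0\rangle/v$ is orthogonal to $\mathcal L$, so $\langle z,q(X)\rangle=0$ a.s. Hence $q(X)$ lies a.s. in the closure of the range of $A$.

Given $\eta>0$, choose an $\mathcal H$-valued simple function $g$ with $\mathrm E\|q(X)-Ag(X)\|^2\le\eta$. Put
$$h=n^{-1/2}\sum_ig(X_i)U_i,\qquad u_0=\beta_n-\hat\beta_1+n^{-1/2}h .$$
Since $\|M_n\|=O_p(\sqrt n)$ and $\mathrm E_n\|h\|^2=O_p(1)$, Step 2 gives $\mathrm E_nN_n^2(u_0)=o_p(1)$. Moreover,
$$\mathrm E_n\|A_nh-Z_n\|^2=\sigma_n^2\,\mathbb P_n\|A_ng-q\|^2\le\sigma_n^2\eta+o_p(1).$$
With (11) we obtain $\mathrm E_nQ_n(\hat u)\le\mathrm E_nQ_n(u_0)\le2\sigma_n^2\eta+o_p(1)$. As $\eta$ is arbitrary, $\mathrm E_nQ_n(\hat u)=o_p(1)$. Together with Step 2 and (11), this proves the lemma. □

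The next lemma is a finite-sample expansion that takes no derivatives of $l$. The term $\chi_1$ accommodates the discrete bootstrap errors.

**Lemma 2** *Let $U_1,\dots,U_n$ be i.i.d. with mean zero and characteristic function $\chi=\chi_0+\chi_1$, where $\chi_0$ is continuously differentiable. Suppose that $\mathrm EU_1^2\le\Lambda^2$, $\omega(1)\le\Lambda^2$ and*
$$\max\{\|t\chi_0(at)\|_\mu,\ \|t^2\chi_0(at)\|_\mu,\ \|t\chi_0'(at)\|_\mu\}\le\Lambda\qquad(1/2\le a\le3/2).$$
*Let $b_i,h_{ij}\in\mathbb R$ and $z_i\in\mathcal K$ be nonrandom, with $n^{-1}\sum_i\|z_i\|^2\le1$. Put*
$$d_i=b_i+\sum_jh_{ij}U_j,\qquad r_i^2=b_i^2+\sum_jh_{ij}^2,\qquad \rho=n^{-1/2}\sum_i\|z_i\|(r_i^2+|h_{ii}|),$$
$$R(t)=n^{-1/2}\sum_iz_i\big\{e^{\mathrm it(U_i-d_i)}-e^{\mathrm itU_i}+\mathrm it\chi_0(t)d_i\big\}.$$
*Then $\|R\|_\mu\le\Lambda n^{-1/2}\sum_i\|z_i\|d_i^2+R'$, where $R'\ge0$ and*
$$\mathrm ER'^2\le C_\Lambda\{\rho+\rho^2+\omega(\rho)\}+C_0\,n\int\|\chi_1(at)\|_\mu^2\,\nu(da).$$
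*The constant $C_\Lambda$ depends only on $\Lambda$, and $C_0$ is absolute. The measure $\nu$ is finitely supported in $[1/2,3/2]$, has mass at most $4$, and depends only on $(h_{ij})$ and $(z_i)$.*

**Proof** Let $p_i=\|z_i\|^2/n$. Then $\sum_ip_i\le1$ and $p_i\le n^{-1/2}\|z_i\|$, so $\sum_ip_ir_i^2\le\rho$. Put
$$\Delta(a)=\|\chi_1(at)\|_\mu,\qquad a_i=1-h_{ii},\qquad \mathcal I=\{i:\max_j|h_{ij}|\le1/4\}.$$
With $\delta_a$ the unit mass at $a$, define
$$\nu=\delta_1+\sum_{i\in\mathcal I}p_i\delta_{a_i}+n^{-1}\sum_{i,j\in\mathcal I,\ i\ne j}p_i(\delta_{a_j}+\delta_{a_j+h_{ij}}).$$
Minkowski's inequality gives

$$\|\chi_0(at)-\chi_0(a't)\|_\mu\le\Lambda|a-a'|\qquad(1/2\le a,a'\le3/2). \tag{12}$$

*Step 1: Indices outside $\mathcal I$.* The $i$th expression in braces has $\mu$-norm at most $C_\Lambda(1+|d_i|)$. For $i\notin\mathcal I$ we have $r_i>1/4$, so the root mean square of this bound is at most $C_\Lambda r_i^2$. These indices contribute at most $C_\Lambda\rho$ to $\|R\|_\mu$ in root mean square.

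*Step 2: Separating the mean.* For $i\in\mathcal I$ let $d_i'=d_i-h_{ii}U_i$, which does not involve $U_i$. The expression in braces equals $\xi_i+\eta_i$, where
$$\xi_i=\{e^{\mathrm ita_iU_i}-\chi(a_it)\}e^{-\mathrm itd_i'}-\{e^{\mathrm itU_i}-\chi(t)\},$$
$$\eta_i=\chi(a_it)e^{-\mathrm itd_i'}-\chi(t)+\mathrm it\chi_0(t)d_i .$$
We have $|e^{-\mathrm itd_i'}-1+\mathrm itd_i|\le|th_{ii}U_i|+t^2d_i^2/2$. With (12),
$$\|\eta_i\|_\mu\le\Lambda d_i^2/2+\Lambda|h_{ii}|(1+|U_i|)+\{\Delta(a_i)+\Delta(1)\}.$$
Multiply by $n^{-1/2}\|z_i\|$ and sum over $\mathcal I$. The first term is covered by the explicit term in the lemma. The second contributes at most $C_\Lambda\rho$ in root mean square. By Cauchy–Schwarz, the third contributes at most $2(n\int\Delta^2d\nu)^{1/2}$.

*Step 3: The centered part.* It remains to bound $\mathrm E\|n^{-1/2}\sum_{i\in\mathcal I}z_i\xi_i\|_\mu^2$. The variable $\xi_i$ is $e^{\mathrm it(U_i-d_i)}-e^{\mathrm itU_i}$ minus its conditional mean given $(U_j)_{j\ne i}$. Hence $\mathrm E|\xi_i|^2\le\min(4,t^2\mathrm Ed_i^2)$. By concavity, the diagonal terms total at most
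$$C_\Lambda\sum_ip_i\omega(r_i^2)\le C_\Lambda\omega(\rho).$$

Let $i\ne j$ belong to $\mathcal I$, and expand $\xi_i\bar\xi_j$ into four products. Three of them have mean zero, as one sees by integrating first over $U_i$ or over $U_j$. The product of the two leading terms factorizes over the independent variables $U_1,\dots,U_n$. The factors other than those of $U_i$ and $U_j$ have modulus at most one. Thus
$$|\mathrm E\xi_i\bar\xi_j|\le|c_{ij}||c_{ji}|,\qquad c_{ij}(t)=\chi\{(a_j+h_{ij})t\}-\chi(a_jt)\chi(h_{ij}t).$$
By (12) and $|1-\chi(ht)|\le\Lambda|ht|$,
$$\|c_{ij}\|_\mu\le(\Lambda+\Lambda^2)|h_{ij}|+\Delta(a_j+h_{ij})+\Delta(a_j).$$
The off-diagonal terms therefore total at most
$$\sum_{i\ne j}(p_ip_j)^{1/2}\|c_{ij}\|_\mu\|c_{ji}\|_\mu\le\sum_{i\ne j}p_i\|c_{ij}\|_\mu^2\le C_\Lambda\rho+3n\int\Delta^2\,d\nu,$$
where the sums run over $\mathcal I$. Combining the three steps proves the lemma. □

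**Proof of Theorem 1** The first two steps are carried out in the general setting.

*Step 1: Size of the fitted errors.* Write $\tilde\beta-\beta_n=\psi_0+\sum_{j=1}^n\psi_jU_j$. Here $\psi_1,\dots,\psi_n$ depend only on the design, and $\psi_0$ depends only on the design and $\beta_n$. Lemma 1, applied with errors of variance one, gives $\sum_{j=0}^nN_n^2(\psi_j)=o_p(1)$.

In the notation of Lemma 2 take $b_i=\langle X_i,\psi_0\rangle$ and $h_{ij}=\langle X_i,\psi_j\rangle$, so that $d_i=\langle X_i,\tilde\beta-\beta_n\rangle$. Then

$$\begin{aligned}
n^{-1/2}\sum_iw_i(r_i^2+d_i^2)&\le\sum_{j=0}^nN_n^2(\psi_j)+N_n^2(\tilde\beta-\beta_n)=o_p(1),\\
n^{-1/2}\sum_iw_i|h_{ii}|&\le\{\mathbb P_n(w^2\|X\|^2)\}^{1/2}\Big(\sum_{i=1}^n\|\psi_i\|^2\Big)^{1/2}=o_p(1).
\end{aligned} \tag{13}$$

Take $z_i=\tilde\Phi_i/C_n$, where $C_n^2=1+n^{-1}\sum_i\|\tilde\Phi_i\|^2=O_p(1)$. Since $\max_i\|\tilde\Phi_i\|/w_i=O_p(1)$, both $\rho$ and $n^{-1/2}\sum_i\|z_i\|d_i^2$ are $o_p(1)$.

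*Step 2: Decomposition of $S_n$.* By Lemma 1, $\hat\beta=\tilde\beta$ with probability tending to one. Let $\chi=\chi_0+\chi_1$ be the conditional characteristic function of $U_i$. Because $\sum_i\tilde\Phi_i=0$, on that event
$$S_n=n^{-1/2}\sum_i\tilde\Phi_i\{e^{\mathrm itU_i}-\chi(t)\}-\mathrm it\chi_0(t)\sqrt nA_n(\tilde\beta-\beta_n)+C_nR .$$
We have $\tilde\Phi_i=\Phi_0(X_i)-\mathbb P_n\Phi_0$ with $\mathbb P_n\Phi_0=o_p(1)$, and $\int(1-|\chi|^2)\,d\mu\le\omega(\sigma_n^2)$. So if $\|t\chi_0(t)\|_\mu=O_p(1)$, Lemma 1 gives

$$S_n=n^{-1/2}\sum_i\Phi_0(X_i)\{e^{\mathrm itU_i}-\chi(t)\}-\mathrm it\chi_0(t)Z_n+C_nR+o_p(1). \tag{14}$$

*Step 3: The limiting distribution.* For the original sample take $U_i=\varepsilon_i$, $\chi_0=\varphi$ and $\chi_1=0$. By A2 and A3, Lemma 2 applies conditionally on the design with a fixed $\Lambda$. It gives $\|R\|_\mu=o_p(1)$, so (14) is the asserted expansion.

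The element $\Psi(X,\varepsilon)$ has mean zero and a finite second moment in $\mathbb L$. The central limit theorem in Hilbert space and (4) complete the proof. □

**Proof of Theorem 2** Since $\hat\beta=\tilde\beta$ with probability tending to one, we may suppose that $F_n$ is formed from $\tilde\beta$. Let $\varphi_n$ be its characteristic function, and let $F$ be the law of $\varepsilon$.

*Step 1: The law of the residuals.* The centered residuals are $\varepsilon_i-d_i^\circ$, where
$$d_i^\circ=\bar\varepsilon+\langle X_i-\bar X,\tilde\beta-\beta\rangle .$$
Centering does not increase sums of squares, and $\bar\varepsilon$ adds $1/n$ to each $h_{ij}$. The argument for (13) therefore shows that $\rho$ and $n^{-1/2}\sum_i(d_i^\circ)^2$ are $o_p(1)$ for this array, with scalar weights $z_i=1$. In particular, the quadratic Wasserstein distance satisfies $W_2(F_n,F)=o_p(1)$.

The $d_i^\circ$ have average $\bar\varepsilon$. Hence

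$$\sqrt n\{\varphi_n(t)-\varphi(t)\}=n^{-1/2}\sum_i\{e^{\mathrm it\varepsilon_i}-\varphi(t)-\mathrm it\varphi(t)\varepsilon_i\}+R^\circ(t), \tag{15}$$

where $R^\circ$ is the remainder of Lemma 2 for this array, with $\chi_0=\varphi$.

Let $\mathcal X_n$ be generated by the observed and the resampled curves. It is independent of the $\varepsilon_i$. Apply Lemma 2, given $\mathcal X_n$, to the image of $\mu$ under $t\mapsto at$. By A3, one value of $\Lambda$ serves for all $a\in[1/2,3/2]$. Thus

$$\|R^\circ(at)\|_\mu\le o_p(1)+R'_a,\qquad \sup_{1/2\le a\le3/2}\mathrm E(R_a'^2\mid\mathcal X_n)=o_p(1), \tag{16}$$

where the first $o_p(1)$ does not depend on $a$.

*Step 2: Negligibility of the bootstrap remainder.* The bootstrap sample fits the general setting with $\beta_n=\hat\beta$, $U_i=\varepsilon_i^*$, and $\mathcal F_n$ generated by the data and the resampled curves.

Fix $\tau>0$ and a smooth function $\kappa$ with $1_{[-\tau,\tau]}\le\kappa\le1_{[-2\tau,2\tau]}$. Split $\varphi_n$ into
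$$\chi_0=\varphi+\kappa(\varphi_n-\varphi),\qquad \chi_1=(1-\kappa)(\varphi_n-\varphi).$$
The event $\sigma_n\le\sigma+1$ has probability tending to one. On it, Lemma 2 applies given $\mathcal F_n$, with a nonrandom $\Lambda$ depending on $\tau$. Its measure $\nu$ depends only on the resampled curves, so it is $\mathcal X_n$-measurable.

For $a\in[1/2,3/2]$, the function $\chi_1(at)$ vanishes on $|t|\le\tau/2$. Evaluate the normalized sum in (15) at $at$ and restrict it to $|t|>\tau/2$. By A3, its expected squared $\mu$-norm given $\mathcal X_n$ is at most
$$\vartheta_\tau=2\mu(|t|>\tau/2)+C\tau^{-2},$$
with $C$ independent of $a$ and $\tau$. Integrating with respect to $\nu$ and using (16),
$$n\int\|\chi_1(at)\|_\mu^2\,\nu(da)\le o_p(1)+D_n,\qquad D_n\ge0,\quad \mathrm ED_n\le8\vartheta_\tau .$$
Lemma 2 and Markov's inequality now give, for every $\eta>0$,
$$\limsup_nP(\|R\|_\mu>2\eta)\le8C_0\vartheta_\tau/\eta^2 .$$
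Also $\|t(\chi_0-\varphi)(t)\|_\mu\le W_2(F_n,F)\|t^2\kappa(t)\|_\mu=o_p(1)$. Insert these bounds in (14) and let $\tau\to\infty$. Since $C_0$ is absolute and $\vartheta_\tau\to0$,

$$S_n^*=n^{-1/2}\sum_i\big[\Phi_0(X_i^*)\{e^{\mathrm it\varepsilon_i^*}-\varphi_n(t)\}-\mathrm it\varphi(t)q(X_i^*)\varepsilon_i^*\big]+o_p(1). \tag{17}$$

*Step 3: The conditional limit.* We use the coupling method of Bickel and Freedman (1981). Given $\mathcal F_n$, let $(\varepsilon_i^*,\varepsilon_i')$ be i.i.d. from the quantile coupling of $F_n$ and $F$. The sum in (17) differs from $n^{-1/2}\sum_i\Psi(X_i^*,\varepsilon_i')$ by a term with conditional mean square at most
$$O_p(1)\,\big[\omega\{W_2^2(F_n,F)\}+W_2^2(F_n,F)\big]=o_p(1).$$

Suppose first that $\Phi_0$ and $q$ are simple functions. The last sum then splits into finitely many conditionally independent i.i.d. sums, one for each cell, and the cell frequencies converge in probability. The central limit theorem gives conditional convergence to $\mathcal G$, in probability.

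In general, approximate $\Phi_0$ and $q$ by simple functions with squared $L^2(P_X)$ error at most $\eta$. This changes the sum by at most $C\eta+o_p(1)$ in conditional mean square. Under the joint Gaussian coupling, it changes the limit by at most $C\eta$ in mean square. So the convergence holds in general. Averaging over the resampled curves shows that the law of $S_n^*$ given the data converges weakly, in probability, to that of $\mathcal G$.

*Step 4: Nondegeneracy.* Suppose $\Psi(X,\varepsilon)=0$ a.s. Choose $x$ with $\Phi_0(x)\ne0$, and $y\ne y'$, such that $\Psi(x,y)=\Psi(x,y')=0$. By continuity these identities hold for all $t$. Taking inner products with $\Phi_0(x)$ gives $e^{\mathrm ity}=\varphi(t)(1+\mathrm icty)$, and the same for $y'$, with one real constant $c$. Then $e^{\mathrm it(y-y')}$ is a rational function of $t$, which is impossible.

Hence some $\gamma_j$ is positive. The distribution function of $\|\mathcal G\|_\mu^2$ is thus continuous, and strictly increasing on $(0,\infty)$. The uniform convergence and the convergence of the level follow. □

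**Proof of Theorem 3** We use the following consequence of strong negative type:

$$\mathrm E(w^2|g|)<\infty\ \text{ and }\ \mathrm E\{\Phi_0(X)g(X)\}=0\quad\Longrightarrow\quad g(X)\text{ is a.s. constant.} \tag{18}$$

To see this, apply the definition to the normalized positive and negative parts of $(g-\mathrm Eg)\,dP_X$. For complex $g$, treat the real and imaginary parts separately. By A4, every $g\in L^2(v\,dP_X)$ has $\mathrm E(w^2|g|)<\infty$.

(a) Put $U=Y-m_0(X)$. Then $\mathrm E(wXU)=0$, and Hölder's inequality gives
$$\mathrm E\|wXU\|^{4/3}\le\{\mathrm E(wU^2)\}^{2/3}\{\mathrm E(w^2\|X\|^4)\}^{1/3}<\infty .$$
Centered i.i.d. Hilbert-valued variables with a finite moment of order $4/3$ have partial sums $o(n^{3/4})$ a.s. (de Acosta 1981). So $\sum_iw_iX_iU_i=o_p(n^{3/4})$.

For fixed $b$,
$$M_n(\hat\beta_1-b)=n^{-1/2}\sum_iw_iX_i\{m_0(X_i)-\langle X_i,b\rangle+U_i\}-b .$$
Multiply by $n^{-1/4}M_n^{-1/2}$ and use the contraction argument of Lemma 1, Step 3. Since $N_n(\hat\beta-\hat\beta_1)\le1$, we get
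$$n^{-1/4}N_n(\hat\beta-b)\le\big[\mathrm E\,w\{m_0(X)-\langle X,b\rangle\}^2\big]^{1/2}+o_p(1).$$
The expectation can be made arbitrarily small. Hence $\|\hat\beta\|^2=o_p(\sqrt n)$ and $n^{-1}\sum_i(\hat\varepsilon_i-U_i)^2=o_p(1)$.

For real $y_i,y_i'$, the Cauchy–Schwarz and Jensen inequalities give

$$\Big\|n^{-1}\sum_i\tilde\Phi_i(e^{\mathrm ity_i}-e^{\mathrm ity_i'})\Big\|_\mu^2\le4C_n^2\,\omega\Big(n^{-1}\sum_i(y_i-y_i')^2\Big). \tag{19}$$

With the law of large numbers in $\mathbb L$, this yields $T_n\to\theta(X,U)$ in probability. If $\theta(X,U)=0$, then (18) shows that $\mathrm E(e^{\mathrm itU}\mid X)$ is a.s. constant for each $t$, so $U\perp X$.

It remains to show that $T_n^*=o_p(1)$. Identity (9) does not require $\beta_n$ to converge. Its bootstrap version is at most $\|\hat\beta\|^2+O_p(1)=o_p(\sqrt n)$. With the bound on the correction in (5), this gives $n^{-1}\sum_i(\hat\varepsilon_i^*-\varepsilon_i^*)^2=o_p(1)$. The statistic computed from $(X_i^*,\varepsilon_i^*)$ has conditional mean $O_p(1/n)$. By (19), $T_n^*=o_p(1)$, so the critical value tends to zero in probability.

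(b) The measures $P_n^n$ are contiguous to $P^n$, with log-likelihood ratio
$$n^{-1/2}\sum_is(X_i,\varepsilon_i)-\tfrac12\mathrm Es^2+o_p(1)$$
(van der Vaart 1998, Lemma 25.14). Theorem 1 and Le Cam's third lemma give $S_n\xrightarrow{d}\mathcal G+D$, where $D=\mathrm E(s\Psi)$. By contiguity, the bootstrap quantile of $nT_n^*$ keeps its null limit.

In a complete eigenbasis of the covariance operator,
$$\|\mathcal G+D\|_\mu^2=\sum_j(\gamma_j^{1/2}\mathcal Z_j+D_j)^2 .$$
Each of these independent terms is stochastically at least its central version, strictly so if $D_j\ne0$. Since the null limit has support $[0,\infty)$, the limiting power exceeds $\alpha$ whenever $D\ne0$.

Suppose $D=0$. Put
$$s_{12}=s-\mathrm E(s\mid X)-\mathrm E(s\mid\varepsilon),\qquad g=\Pi\{\mathrm E(s\varepsilon\mid X=\cdot)\},\qquad g_0=g-\mathrm Eg .$$
As $\Pi$ is self-adjoint, $\mathrm E\{q(X)\varepsilon s\}=\mathrm E(\Phi_0g)=\mathrm E(\Phi_0g_0)$. Therefore
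$$D(t)=\mathrm E\big[\Phi_0(X)\{\mathrm E(s_{12}e^{\mathrm it\varepsilon}\mid X)-\mathrm it\varphi(t)g_0(X)\}\big].$$
The expression in braces has mean zero. By (18) and continuity in $t$, for almost every $x$,
$$\mathrm E\{s_{12}(x,\varepsilon)e^{\mathrm it\varepsilon}\}=\mathrm it\varphi(t)g_0(x)\quad\text{for all }t .$$
If $g_0=0$ a.s., uniqueness of Fourier transforms gives $s_{12}=0$. Otherwise it gives $s_{12}(x,y)=g_0(x)\lambda(y)$, where $\lambda\in L^2(F)$ and $\lambda\,dF$ is minus the distributional derivative of the measure $F$. Then $F$ has an absolutely continuous density $f$, and $\lambda=-f'/f$. In both cases $s$ has the form (6). □

**Proof of Theorem 4** (a) Let $(\mathbf e_j)$ be an orthonormal basis, and put
$$X=J\sum_{j\ge1}j^{-1}\xi_j\mathbf e_j ,$$
where $J$ is Bernoulli$(1/2)$, the $\xi_j$ are random signs, and all are independent. Suppose that $nT_n=O_p(1)$ for every slope. We show that $\|t^2\varphi(t)\|_\mu<\infty$. Constants $C$ below depend only on the law of $X$.

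*Step 1: A uniform bound.* Let $S_n^b$ be the process (4) computed with $\tilde\beta$ when the true slope is $b$, using the same $(X_i,\varepsilon_i)$ for all $b$. Lemma 1 does not use A3, so $\|S_n^b\|_\mu=O_p(1)$ for each $b$. The map $b\mapsto S_n^b$ is continuous. By Fatou's lemma the sets
$$\{b:P(\|S_n^b\|_\mu>N)\le1/4\text{ for all }n\},\qquad N=1,2,\dots,$$
are closed, and they cover $\mathcal H$. By Baire's theorem one of them contains a closed ball, with center $\beta$ and radius $\eta>0$, say. For all $n$ and $j$, with probability at least $1/4$,

$$\|S_n^{\beta+\eta\mathbf e_j}+S_n^{\beta-\eta\mathbf e_j}-2S_n^\beta\|_\mu\le4N. \tag{20}$$

*Step 2: A direction that the estimator barely fits.* Let $X'$ be an independent copy of $X$, and put $V_j^2=\sum_{r\ne j}r^{-2}(\xi_r-\xi_r')^2$. The first index $r\ne j$ at which the signs differ has mean at most $3$, so $\mathrm EV_j^{-1}\le3/2$. Hence
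$$\|A\mathbf e_j\|^2=-\mathrm E\{\|X-X'\|\langle X,\mathbf e_j\rangle\langle X',\mathbf e_j\rangle\}=\frac{\mathrm E\{(V_j^2+4j^{-2})^{1/2}-V_j\}}{8j^2}\le j^{-4}.$$
Since $w(X)$ is constant on $\{J=1\}$, also $\|\mathrm E(wX\otimes X)\mathbf e_j\|\le Cj^{-2}$.

Fix $c\in(0,1)$ and let $j=\lceil c^{-1/2}n^{1/4}\rceil$, so that $\sqrt n/j^2\to c$. By (7) and $|\langle X,\mathbf e_j\rangle|\le1/j$,
$$\|(M_n-I)\mathbf e_j\|+\sqrt n\|A_n\mathbf e_j\|\le Cc+o_p(1).$$
Let $b_1,b_2,u$ be the values of $\hat\beta_1,\hat\beta_2,\hat u$ for the noiseless responses $\langle X_i,\mathbf e_j\rangle$. Then
$$N_n(b_1)\le\|(M_n-I)\mathbf e_j\|,\qquad \sqrt nA_nb_2=\sqrt nA_n\mathbf e_j-n^{-1/2}B_n\mathbf e_j,$$
$$N_n^2(u)\le Q_n(-b_1)=n\|A_nb_2\|^2+N_n^2(b_1).$$
By (10), $N_n(b_1+u)\le Cc+o_p(1)$. Put $d_i=\langle X_i,\mathbf e_j-b_1-u\rangle$. As $\langle X_i,\mathbf e_j\rangle^2=J_i/j^2$, Cauchy–Schwarz gives

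$$n^{-1/2}\sum_i|d_i^2-J_i/j^2|\le Cc^{3/2}+o_p(1). \tag{21}$$

In particular $\sum_id_i^2=O_p(\sqrt n)$.

*Step 3: The second difference.* Let $\tilde\varepsilon_i$ be the residuals of $\tilde\beta$ at slope $\beta$. By linearity, the residuals at $\beta\pm\eta\mathbf e_j$ are $\tilde\varepsilon_i\pm\eta d_i$. So the process in (20) equals
$$-2n^{-1/2}\sum_i\tilde\Phi_ie^{\mathrm it\tilde\varepsilon_i}g_i(t),\qquad g_i(t)=1-\cos(t\eta d_i),\quad 0\le g_i(t)\le|t\eta d_i| .$$
Restrict to $|t|\le\tau$, and note that the $\tilde\Phi_i$ are bounded. Lemma 1 gives $\sum_i(\tilde\varepsilon_i-\varepsilon_i)^2=o_p(\sqrt n)$. By Cauchy–Schwarz, replacing $\tilde\varepsilon_i$ by $\varepsilon_i$ costs $o_p(1)$ in $\mu$-norm. Replacing $e^{\mathrm it\varepsilon_i}$ by $\varphi(t)$ also costs $o_p(1)$, because the conditional variance is at most $Ct^2\eta^2n^{-1}\sum_id_i^2$.

Next, $n^{-1}\sum_i\tilde\Phi_iJ_i\to z=\frac14\mathrm E\{\Phi(X)\mid J=1\}$ in probability. The limit is nonzero because
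$$16\|z\|^2=\mathrm E(\|X\|+\|X'\|-\|X-X'\|\mid J=J'=1)>0 .$$
Use (21) and $|\cos x-\cos y|\le|x^2-y^2|/2$. The left side of (20) is then at least
$$\eta^2(c\|z\|-Cc^{3/2})\,\|1_{\{|t|\le\tau\}}t^2\varphi(t)\|_\mu-o_p(1).$$
Choose $c$ so small that the coefficient is positive. Then (20) bounds $\|1_{\{|t|\le\tau\}}t^2\varphi(t)\|_\mu$ uniformly in $\tau$, which proves (a).

(b) Here $\mu(dt)=dt/(\pi t^2)$, so A3 says that $t\varphi(t)$ and $\varphi'(t)$ belong to $L^2(dt)$. By Plancherel's theorem, the first requirement is equivalent to the stated condition on $f$. It makes $f$ bounded, and then
$$\int|\varphi'(t)|^2dt=2\pi\int y^2f^2(y)\,dy\le2\pi\sigma^2\|f\|_\infty<\infty .$$
So the first two statements are equivalent. They imply the third by Theorem 1, since A1 reduces to $\mathrm E\|X\|^3<\infty$. The third implies the first by (a). □

## References

Bickel, P. J., & Freedman, D. A. (1981). Some asymptotic theory for the bootstrap. *The Annals of Statistics*, 9, 1196–1217.

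Bickel, P. J., & Ritov, Y. (2003). Nonparametric estimators which can be "plugged-in". *The Annals of Statistics*, 31, 1033–1053.

Cardot, H., Mas, A., & Sarda, P. (2007). CLT in functional linear regression models. *Probability Theory and Related Fields*, 138, 325–361.

Cho, B., Mukhin, Y., Gan, K., & Malenica, I. (2023). Kernel debiased plug-in estimation: simultaneous, automated debiasing without influence functions for many target parameters. arXiv:2306.08598.

Cuesta-Albertos, J. A., García-Portugués, E., Febrero-Bande, M., & González-Manteiga, W. (2019). Goodness-of-fit tests for the functional linear model based on randomly projected empirical processes. *The Annals of Statistics*, 47, 439–467.

de Acosta, A. (1981). Inequalities for B-valued random vectors with applications to the strong law of large numbers. *The Annals of Probability*, 9, 157–161.

García-Portugués, E., González-Manteiga, W., & Febrero-Bande, M. (2014). A goodness-of-fit test for the functional linear model with scalar response. *Journal of Computational and Graphical Statistics*, 23, 761–778.

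Hirshberg, D. A., Maleki, A., & Zubizarreta, J. (2019). Minimax linear estimation of the retargeted mean. arXiv:1901.10296.

Lai, T., Zhang, Z., & Wang, Y. (2020). Testing independence and goodness-of-fit jointly for functional linear models. *Journal of the Korean Statistical Society*. doi:10.1007/s42952-020-00083-4.

Lyons, R. (2013). Distance covariance in metric spaces. *The Annals of Probability*, 41, 3284–3305.

Neumeyer, N., & Selk, L. (2025). Goodness-of-fit testing for the error distribution in functional linear models. arXiv:2511.23137.

Patilea, V., Sánchez-Sellero, C., & Saumard, M. (2012). Projection-based nonparametric goodness-of-fit testing with functional covariates. arXiv:1205.5578.

Sejdinovic, D., Sriperumbudur, B., Gretton, A., & Fukumizu, K. (2013). Equivalence of distance-based and RKHS-based statistics in hypothesis testing. *The Annals of Statistics*, 41, 2263–2291.

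Sen, A., & Sen, B. (2014). Testing independence and goodness-of-fit in linear models. *Biometrika*, 101, 927–942.

van der Laan, M. J., & Rubin, D. (2006). Targeted maximum likelihood learning. *The International Journal of Biostatistics*, 2(1), Article 11.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wornbard, J., Shen, Z., Meunier, D., & Gretton, A. (2026). Semiparametrically efficient inference for kernel measures of noise heterogeneity. arXiv:2605.27526.

Xu, K., & He, D. (2021). Omnibus model checks of linear assumptions through distance covariance. *Statistica Sinica*, 31, 1055–1079.
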